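# A Short Proof of the Deviation Inequality for the Median of Empirical Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee et al. (NeurIPS 2025) base their heavy-tailed multi-risk bandit algorithms on a deviation inequality for the median of empirical quantiles (MoEQ). This paper derives that inequality from one pointwise property of the median and Hoeffding's inequality. The proof covers every moment order $p\in(1,2]$ and every distance named by Lee et al. It returns their confidence width once their unspecified constant is multiplied by 16. For the 1-Wasserstein distance and $p<2$, an elementary integral replaces the concentration theorem they cite. The proof also avoids an invalid step in the original argument, and we show that the statement for arbitrary distances is false. A single argument then yields the single-risk and multi-risk regret bounds.

## 1 Introduction

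In a risk-aware bandit problem, actions are compared through functionals of their reward distributions, such as conditional value-at-risk. Many of these functionals are Lipschitz in the 1-Wasserstein distance $W_1$, so one confidence ball for the distribution gives confidence intervals for all of them. Under heavy tails, however, the empirical distribution concentrates too slowly to serve as the center of this ball.

Lee et al. [1] therefore split the sample into $k$ groups and take the median of the group quantile functions. Their main theorem [1, Theorem 4.4], specialized to $W_1$ in [1, Corollary 4.5], states that this estimator concentrates exponentially. Their regret upper bounds [1, Theorems 6.5 and 6.7] follow from it.

Their proof begins by bounding the error $Z$ of MoEQ by the median of the group errors $Z_1,\dots,Z_k$ [1, Eq. (23)]. Table 1 shows that this step fails for $W_1$, because different groups can form the majority at different quantile levels.

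| | Sorted values | $W_1$ error |
|---|---|---|
| Group 1 | 1, 1, 2 | 1/3 |
| Group 2 | 0, 1, 1 | 1/3 |
| Group 3 | 1, 1, 1 | 2/3 |
| MoEQ | 1, 1, 1 | 2/3 |

*Table 1: Samples from the uniform distribution on $\{0,1,2\}$. The error of MoEQ is twice the median group error.*

We use instead the inequality

$$\frac k2\,Z\le\sum_{j=1}^k\min(Z_j,Z),\tag{1}$$

which takes one line to prove and leads directly to a sum of bounded independent variables. The contributions are the following.

- We prove the deviation inequality for all distances given by monotone norms, using Hoeffding's inequality as the only cited result. These distances include $W_1$, $\ell_1$, $\ell_2$ and $\ell_\infty$.
- We show that some restriction on the distance is necessary.
- We derive both regret theorems by one argument. A separate estimate shows that they hold at $p=2$ under the moment assumption alone, a case the original proof does not reach.

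## 2 Related Work

Majority counting followed by Hoeffding's inequality is the standard analysis of the scalar median of means [2]. Minsker [3] extended it to geometric medians, and Carlier et al. [4] identified pointwise medians of quantile functions as geometric medians for $W_1$. Combining these two arguments with the concentration theorem of Dedecker and Merlevède [5, Theorem 2.1] gives the $W_1$ inequality for $p<2$, with other constants. This is the shortest correct route we know from earlier work, although we have not seen it written out. Table 2 compares the approaches.

| Route | Aggregation step | Single-group input for $W_1$ |
|---|---|---|
| [1] | Median of group errors (invalid) | Concentration theorem [5] |
| [3, 4, 5] | Variational characterization and geometric median lemma | Concentration theorem [5] |
| This paper | Inequality (1) | One integral |

*Table 2: Routes to the deviation inequality.*

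Coordinatewise medians have also been analyzed through union bounds [3] and coordinatewise moments [6]. Lovas and Tukora [7] use a median of distribution functions to estimate value-at-risk.

Several of our ingredients are known. The factor of two lost in a majority vote is folklore, and piecewise linear substitutes for indicators are common in median-of-means theory [8]. Our bound on the expected $W_1$ error is the classical computation; see Bobkov and Ledoux [9]. The regret argument follows [2, 10, 11]. The step we have not found elsewhere is the truncation at $Z$ itself in (1).

## 3 Preliminaries

### 3.1 Heavy Tails and Lipschitz Risk Measures

We identify a distribution with its right-continuous distribution function $F$, and write $F^{-1}$ for its quantile function.

**Assumption 3.1 (Bounded Moment).** For some $p\in(1,2]$ and $\nu_p>0$, every reward distribution satisfies $\mathbb E|X|^p\le\nu_p$.

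**Definition 3.2 (Monotone Distance).** A norm on functions, possibly taking the value $+\infty$, is *monotone* if $|f|\le|g|$ implies $\|f\|\le\|g\|$. A distance is *monotone* if it has the form $\mathbb D(G,F)=\|G-F\|$ or $\mathbb D(G,F)=\|G^{-1}-F^{-1}\|$ for such a norm.

The $\ell_q$ distances between distribution functions are monotone, as are all Wasserstein distances on the line. In particular, $W_1(G,F)=\|G-F\|_1=\|G^{-1}-F^{-1}\|_1$. A risk measure $\rho$ is *$\kappa$-Lipschitz* if $|\rho(G)-\rho(F)|\le\kappa\,\mathbb D(G,F)$ for all $F,G$.

### 3.2 Multi-Risk Bandit Problems

There are $K$ actions with reward distributions $F_1,\dots,F_K$. The risk measures $\rho_1,\dots,\rho_r$ are to be minimized, and $\rho_d$ is $\kappa_d$-Lipschitz for $W_1$. Put $\kappa_*=\max_d\kappa_d$, and let $T_a(n)$ count the plays of action $a$ in $n$ rounds. The Pareto gap [11] and the regret are

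$$\Delta_a=\max_b\min_d\big(\rho_d(F_a)-\rho_d(F_b)\big),\qquad \mathcal R_n=\sum_a\Delta_a\,\mathbb E[T_a(n)].$$

Thus $\Delta_a$ is the infimum of the uniform risk reductions that leave $a$ undominated. For $r=1$, these are the usual gap and regret.

## 4 Median of Empirical Quantiles

### 4.1 The Estimator

A *median* of $k$ numbers is a value with at least $k/2$ of them weakly on each side. For even $k$, fix the lower, upper or midpoint convention.

**Definition 4.1 (MoEQ [1]).** Given $n\ge k$ i.i.d. samples from $F$, form $k$ consecutive groups of size $N=\lfloor n/k\rfloor$. Let $\hat F_j$ be the empirical distribution of group $j$. The MoEQ $\hat F$ is the distribution with quantile function $\hat F^{-1}(y)=\operatorname{median}_j\hat F_j^{-1}(y)$.

### 4.2 Deviation Inequality

The following lemma contains the whole aggregation step.

**Lemma 4.2.** *Let $\|\cdot\|$ be a monotone norm, let $Y_1,\dots,Y_k$ be independent random functions of finite norm, and let $M$ be a pointwise median of them. If $x>0$ and $\mathbb E\min(\|Y_j\|/x,1)\le1/4$ for every $j$, then $\mathbb P(\|M\|>x)\le e^{-k/8}$.*

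We take the stability hypothesis of [1, Assumption 4.3] in the form used in the original proof [1, Eq. (24)].

**Assumption 4.3 (Stability).** For all $s\ge1$ and $x>0$, the empirical distribution $G_s$ of $s$ samples from $F$ satisfies $\mathbb P(\mathbb D(G_s,F)>x)\le C_p\nu_p/(s^{p-1}x^p)$.

**Theorem 4.4.** *Let Assumption 3.1 hold, let $\delta\in(0,1)$ and $k=\lfloor8\ln(e^{1/8}/\delta)\rfloor$, and let $n\ge k$. Suppose that one of the following holds.*

*(a) $\mathbb D$ is monotone, Assumption 4.3 holds, and $C\ge16C_p$.*

*(b) $\mathbb D=W_1$, $p<2$, and $(4C)^{1/p}\ge\dfrac{16}{(p-1)(2-p)}$.*

*Then, with probability at least $1-\delta$,*

$$\mathbb D(\hat F,F)\le\beta_{p,n}(\delta):=(4C\nu_p)^{1/p}\left(\frac{16\ln(e^{1/8}/\delta)}{n}\right)^{1-1/p}.\tag{2}$$

*On the same event, $|\rho(\hat F)-\rho(F)|\le\kappa\beta_{p,n}(\delta)$ for every $\kappa$-Lipschitz $\rho$.*

The partial bootstrap analyzed in [1] adds one point to each group. This point is either an unused sample or a draw from the group itself.

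**Corollary 4.5 (Partial Bootstrap).** *For $\mathbb D=W_1$, Theorem 4.4 holds for the partial bootstrap estimator with $4C$ in place of $C$ in (2).*

Appendix A gives the three proofs.

**Remark 4.6 (Comparison with the Original Statement).** Formula (2), the number of groups and the confidence level are those of [1]. That paper leaves $C_p$ unspecified, and Assumption 4.3 remains true when $C_p$ is replaced by $16C_p$. After this replacement, the original conclusion holds verbatim for monotone distances. Case (b) needs no stability hypothesis.

**Remark 4.7 (Limitations).** We do not prove (2) with the smallest constant allowed by Assumption 4.3. Two further claims of [1] are omitted because they are false for every constant: the extension to arbitrary distances, and the full bootstrap bound in [1, Corollary 4.5]. Appendix C gives counterexamples.

## 5 Distributional Lower Confidence Bounds

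The two algorithms of [1] are instances of the following rule. Fix $m\ge1$ and $C\ge1/4$, and play each action once. In round $t>K$, set $\delta_t=1/(mt^4)$ and $k_t=\lfloor8\ln(e^{1/8}/\delta_t)\rfloor$. Compute the MoEQ $\hat F_{a,t}$ of each action with $k_t$ groups, and the indices

$$\mathrm{LCB}_{a,d}(t)=\rho_d(\hat F_{a,t})-\kappa_d\,\beta_{p,T_a(t-1)}(\delta_t).$$

Then play any action $a$ such that no other action has a strictly smaller index for every $d$.

DistLCB is the case $r=m=1$. MR-DistLCB takes $m=Kr$ and chooses uniformly among actions with undominated index vectors.

MoEQ is undefined when $T_a(t-1)<k_t$, and we then use the point mass at zero. Its $W_1$ error is at most $\nu_p^{1/p}$, so (2) holds surely in that case.

## 6 Regret Analysis

### 6.1 The Case of Finite Variance

For $p<2$, Theorem 4.4(b) supplies the confidence bound from moments alone. For $p=2$, Theorem 4.4(a) supplies it under stability.

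Lee et al. deduce stability at $p=2$ from [5, Theorem 2.1], but that theorem requires $p<2$. In fact, stability for $W_1$ at $p=2$ forces $\int_0^\infty\sqrt{\mathbb P(|X|>x)}\,dx<\infty$ [12, Theorem 2.1(b)]. The tail $(x\ln x)^{-2}$ violates this condition despite having finite variance. The next result covers such rewards, using the fact that the algorithms form at least logarithmically many groups.

**Proposition 6.1.** *There is an absolute constant $c$ such that, if $\mathbb EX^2\le\nu_2$ and $k\ge4+\log_2N$, then $\mathbb P\big(W_1(\hat F,F)>c\sqrt{\nu_2/N}\big)\le e^{-k/8}$.*

Appendix D gives the proof. It is longer than the others and is used only to remove stability from the regret bounds at $p=2$.

### 6.2 Regret Bounds of DistLCB and MR-DistLCB

**Theorem 6.2.** *Let Assumption 3.1 hold and let $C\ge1/4$. Suppose that every action satisfies case (a) or (b) of Theorem 4.4 for $W_1$, or that $p=2$ and $C\ge c^2/4$. With $\lambda_n=1+8\ln(mn^4)$, the rule of Section 5 satisfies*

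$$\text{Gap-dependent bound:}\quad\mathcal R_n\le4\lambda_n\sum_{a:\Delta_a>0}(2\kappa_*)^{\frac p{p-1}}\left(\frac{4C\nu_p}{\Delta_a}\right)^{\frac1{p-1}},$$

$$\text{Gap-independent bound:}\quad\mathcal R_n\le2\kappa_*(4C\nu_p)^{\frac1p}(4K\lambda_n)^{\frac{p-1}p}n^{\frac1p}.$$

*In particular, for every $p\in(1,2]$, both bounds hold under Assumption 3.1 alone with $C$ depending only on $p$.*

Appendix B gives the proof.

**Remark 6.3 (Comparison with the Original Regret Bounds).** Taking $r=m=1$ gives [1, Theorem 6.5], and taking $m=Kr$ gives [1, Theorem 6.7]. One may also take $m=1$ for any $r$, which removes $Kr$ from the logarithm.

The gap-dependent bound in [1, Theorem 6.7] is printed with $\kappa_*$ to the first power. The exponent must be $p/(p-1)$, because rescaling all risk measures leaves the policy unchanged and rescales the regret linearly. The lower bounds of [1] are separate results, and we do not revisit them.

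## 7 Conclusion

The deviation inequality for MoEQ follows by counting a majority at each point, taking a monotone norm, and applying Hoeffding's inequality to the truncated group errors. The resulting confidence ball serves all Lipschitz risk measures at once, so the single-risk and multi-risk algorithms share one regret proof. Whether the factor 16 can be removed for $W_1$ remains open.

## A Deviation Inequality

We use Hoeffding's inequality [13]: a sum of $k$ independent $[0,1]$-valued variables exceeds its mean by $k\varepsilon$ or more with probability at most $e^{-2k\varepsilon^2}$.

### A.1 Proof of Lemma 4.2

At each point, $|Y_j|\ge|M|$ for at least $k/2$ indices $j$. Hence $\frac k2|M|\le\sum_j\min(|Y_j|,|M|)$ pointwise. Monotonicity and the triangle inequality give

$$\frac k2\|M\|\le\sum_{j=1}^k\min(\|Y_j\|,\|M\|)<\infty.$$

If $\|M\|>x$, dividing by $\|M\|$ shows that $\sum_j\min(\|Y_j\|/x,1)\ge k/2$. This sum has mean at most $k/4$, so Hoeffding's inequality bounds the probability by $e^{-k/8}$. ∎

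### A.2 Proof of Theorem 4.4

By definition, $\hat F^{-1}-F^{-1}$ is a pointwise median of the functions $\hat F_j^{-1}-F^{-1}$. The same holds for distribution functions. Indeed, $G(z)\ge y$ is equivalent to $G^{-1}(y)\le z$. So whenever $\hat F(z)\ge y$, or $\hat F(z)<y$, at least half of the $\hat F_j(z)$ satisfy the same inequality.

Put $Z_j=\mathbb D(\hat F_j,F)$ and $x=(4C\nu_p)^{1/p}N^{1/p-1}$. Since $N\ge n/(2k)$, we have $x\le\beta_{p,n}(\delta)$. Since $k>8\ln(1/\delta)$, we have $e^{-k/8}\le\delta$. By Lemma 4.2, it suffices to show that $\mathbb E\min(Z_j/x,1)\le1/4$.

**Case (a).** For $0<u\le1$, stability gives $\mathbb P(Z_j>ux)\le1/(64u^p)\le(8u)^{-2}$. Therefore

$$\mathbb E\min(Z_j/x,1)\le\int_0^\infty\min\big(1,(8u)^{-2}\big)\,du=\frac14.$$

**Case (b).** Let $q(z)=\min(F(z),1-F(z))$, so that $q(z)\le\nu_p|z|^{-p}$ by Markov's inequality. Since $N\hat F_j(z)$ is binomial, the triangle inequality and the variance bound give

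$$\mathbb E|\hat F_j(z)-F(z)|\le\min\Big(2q(z),\sqrt{q(z)/N}\Big).$$

Integrate over $z$, splitting at $|z|=B:=(N\nu_p)^{1/p}$:

$$\mathbb EZ_j\le2\int_0^B\sqrt{\frac{\nu_p}{Nz^p}}\,dz+4\int_B^\infty\frac{\nu_p}{z^p}\,dz=\frac4{(p-1)(2-p)}\cdot\frac BN\le\frac x4.$$

This proves (2) in both cases. The statement about $\rho$ is the Lipschitz property. ∎

### A.3 Proof of Corollary 4.5

The augmented groups are independent, and the point $X_j'$ added to group $j$ has distribution $F$. By convexity, the new group error is at most $Z_j+Z_j'$, where $NZ_j'$ is the $W_1$ distance from $F$ to the point mass at $X_j'$.

Applying the single-group estimates to a group of size one shows that $Z_j'$ obeys the same tail bound as $Z_j$ in case (a), and the same mean bound in case (b). With $4C$ in place of $C$, the calculations above bound both $\mathbb E\min(Z_j/x,1)$ and $\mathbb E\min(Z_j'/x,1)$ by $1/8$. Since $\min(\cdot,1)$ is subadditive, Lemma 4.2 applies. ∎

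## B Proof of Theorem 6.2

For every action and every fixed sample size $1\le s<t$, the $W_1$ error is at most $\beta_{p,s}(\delta_t)$ with probability at least $1-\delta_t$. For $s<k_t$, this was noted in Section 5. For $s\ge k_t$, it follows from Theorem 4.4 or from Proposition 6.1, which applies because $k_t>32\ln t\ge4+\log_2t$.

Fix $a$ with $\Delta_a>0$, and let $b$ attain the maximum defining $\Delta_a$. Call round $t$ *good* if the estimates of $a$ and $b$ both lie within their confidence widths. By a union bound over sample sizes, the expected number of rounds $t>K$ that are not good is at most $\sum_{t\ge2}2t^{-3}<1$.

Put $A=2\kappa_*(4C\nu_p)^{1/p}$ and $u=2\lambda_n(A/\Delta_a)^{p/(p-1)}$. If $T_a(t-1)>u$, the width $\beta$ of action $a$ satisfies $2\kappa_*\beta<\Delta_a$. In a good round we then have, for every $d$,

$$\mathrm{LCB}_{b,d}(t)\le\rho_d(F_b)\le\rho_d(F_a)-\Delta_a<\rho_d(F_a)-2\kappa_d\beta\le\mathrm{LCB}_{a,d}(t).$$

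So $a$ is not played, and it follows that $\mathbb E[T_a(n)]\le u+2$. Moreover, $\Delta_a\le\kappa_*W_1(F_a,F_b)\le2\kappa_*\nu_p^{1/p}\le A$, so $u\ge2$. Hence

$$\mathbb E[T_a(n)]\le4\lambda_n(A/\Delta_a)^{p/(p-1)}.$$

Multiplying by $\Delta_a$ and summing gives the gap-dependent bound. The same display rearranges to

$$\Delta_a\mathbb E[T_a(n)]\le A(4\lambda_n)^{1-1/p}\,\mathbb E[T_a(n)]^{1/p}.$$

Hölder's inequality gives $\sum_a\mathbb E[T_a(n)]^{1/p}\le K^{1-1/p}n^{1/p}$, which proves the gap-independent bound. ∎

## C Counterexamples

**Arbitrary distances.** Let $\mu$ put mass $\varepsilon$ at $0$ and mass $(1-\varepsilon)/2$ at each of $\pm1$. Take $\nu_p=1$ and

$$\mathbb D(\alpha,\alpha')=W_1(\alpha,\alpha')+\varepsilon^{-1/2}\,|\alpha(\{0\})-\alpha'(\{0\})|.$$

This distance is convex in each argument. For the empirical measure of $s$ samples, each of the two terms has $L^2$ norm at most $s^{-1/2}$. Thus $\mathbb E\,\mathbb D^p\le2^ps^{-p/2}\le4s^{1-p}$, and stability holds with $C_p=4$ for every $\varepsilon$.

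Now take $\delta=e^{-(n-1)/8}$, so that $k=n$ and $N=1$. The width in (2) is $(4C)^{1/p}2^{1-1/p}$. As $n\to\infty$, MoEQ is the point mass at zero with probability tending to one. Its error is then at least $(1-\varepsilon)/\sqrt\varepsilon$. For any given $C$, this exceeds the width when $\varepsilon$ is small.

**Full bootstrap.** The width $2(8C_p\nu_p)^{1/p}n^{1/p-1}$ claimed in [1, Corollary 4.5] does not depend on $\delta$. Let $F$ be uniform on $\{0,1\}$, and choose $n$ so that this width is below $1/2$. With probability $2^{-n}$, all samples are zero, and the resampled estimate has error $1/2$. The claim therefore fails for $\delta<2^{-n}$.

## D Proof of Proposition 6.1

This appendix uses three published results. The *maximal correlation* of two random variables is the supremum of the correlations between square-integrable functions of them.

- **Berry–Esseen.** The distribution function of a standardized $\mathrm{Bin}(N,q)$ variable with $0<q\le1/2$ is uniformly within $c_0/\sqrt{Nq}$ of the normal distribution function $\Phi$, where $c_0$ is absolute.
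- **Tensorization [14].** For i.i.d. pairs $(U_i,U_i')$, the vectors $(U_i)_i$ and $(U_i')_i$ have the same maximal correlation as one pair.
- **Hoeffding's lemma for Markov chains [15].** Let $(V_i)$ be a possibly inhomogeneous Markov chain with a common marginal law, whose consecutive maximal correlations are at most $\gamma<1$. If $f_i(V_i)$ is centered and lies in an interval of length $s_i$, then $\mathbb E\exp\sum_if_i(V_i)\le\exp\big(\frac{1+\gamma}{8(1-\gamma)}\sum_is_i^2\big)$.

The last result also applies to integer-valued chains with different marginals. To see this, replace each variable by its independently randomized probability integral transform. The new variables are uniform, determine the old ones, and form a Markov chain with the same maximal correlations.

**Notation.** Write $Y_j=\hat F_j-F$, $M=\hat F-F$, $q=\min(F,1-F)$, $\sigma^2=q(1-q)/N$ and $\eta=\sqrt{\nu_2/N}$. By Appendix A.2, $M$ is a pointwise median of the $Y_j$.

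For each integer $0\le l\le\log_2N$, split the set $\{2^l\le Nq<2^{l+1}\}$ into two intervals, according to whether $F\le1/2$ or $F>1/2$. Call those of positive length *layers* of level $l$. Each side has at most $k$ layers.

For a layer $I$ of level $l$, put $v_I=|I|\,2^{(l+1)/2}/N$ and $b_I=c_02^{-l/2}$. Then $\sigma\le v_I/|I|$ on $I$. Since $\int_I|z|\,dz\ge|I|^2/4$ and $\int|z|q(z)\,dz\le\nu_2/2$, we have

$$\sum_Iv_I^2\le4\eta^2,\qquad\sum_Ib_I^2\le4c_0^2.\tag{3}$$

**Step 1: Large values and far tails.** Let $w=\sigma$ where $Nq\ge1$, and $w=2q$ elsewhere. Then $\mathbb E|Y_j|\le w$ pointwise. From $q(z)\le\nu_2/z^2$ we get $\int_{\{Nq<1\}}w\le8\eta$. By (3) and $k\ge4$, it follows that $\int w\le(8+2\sqrt{2k})\eta\le4k\eta$.

For $y\ge1$, Markov's inequality and a union bound over majorities give $\mathbb P(|M|>yw)\le2^ky^{-k/2}$ at each point. Integrating over $y\ge30>4e^2$ gives $\mathbb E(|M|-30w)_+\le120e^{-k}w/k$. Hence $\int(|M|-30w)_+\le480\eta$ with probability at least $1-e^{-k}$. On this event,

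$$W_1(\hat F,F)\le720\eta+\sum_I\int_I\sigma\min(|M|/\sigma,30).\tag{4}$$

**Step 2: Reduction to a sum of squares.** On each layer $I$, define $\tau=\big(\Phi(|M|/\sigma)-\tfrac12-b_I\big)_+$, and let

$$J=\sum_I\frac1{|I|}\int_I\tau^2.$$

Concavity of $\Phi$ on $[0,\infty)$ gives $\min(|M|/\sigma,30)\le61(\tau+b_I)$. By Cauchy–Schwarz and (3), the sum in (4) is at most $122\eta(\sqrt J+2c_0)$.

**Step 3: Bounding $J$.** Divide the layers into four families by side and by parity of level. Fix a family $I_1,\dots,I_L$, listed by increasing level, and points $z_i\in I_i$. Then $L\le k$ and $q(z_{i+1})\ge2q(z_i)$.

Within one group, the numbers of samples in the nested tails cut off by $z_1,\dots,z_L$ form a Markov chain. For a single sample, consecutive tail indicators have correlation at most $\sqrt{q(z_i)/q(z_{i+1})}$. By tensorization, the chain satisfies the hypothesis of Hoeffding's lemma with $\gamma=2^{-1/2}$, for which $(1+\gamma)/(1-\gamma)<6$.

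We claim that, for all $t_1,\dots,t_L\ge0$,

$$\mathbb P\big(\tau(z_i)\ge t_i\text{ for all }i\big)\le2^L\exp\Big(-\frac k3\sum_it_i^2\Big).\tag{5}$$

Discard the indices with $t_i=0$. We may assume that $\frac12+b_{I_i}+t_i<1$ for the others, since otherwise the event is empty. For fixed signs $\epsilon_i\in\{\pm1\}$, define

$$E_{ij}=\Big\{\epsilon_iY_j(z_i)\ge\sigma(z_i)\,\Phi^{-1}\big(\tfrac12+b_{I_i}+t_i\big)\Big\}.$$

Berry–Esseen gives $\mathbb P(E_{ij})\le\frac12-t_i$. Suppose that the event in (5) occurs and that each $M(z_i)$ has sign $\epsilon_i$. Then, for each $i$, at least half of the events $E_{ij}$ occur, so

$$S:=\sum_{j,i}t_i\big(\mathbb I[E_{ij}]-\mathbb P(E_{ij})\big)\ge k\sum_it_i^2.$$

Hoeffding's lemma and independence of the groups give $\mathbb Ee^{2S/3}\le\exp(\frac k3\sum_it_i^2)$. Markov's inequality and a union bound over signs prove (5).

Decomposing according to the integer parts $h_i$ of $k\tau(z_i)^2/6$ and applying (5), we obtain

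$$\mathbb E\exp\Big(\frac k6\sum_i\tau(z_i)^2\Big)\le(2e)^L\sum_{h_1,\dots,h_L\ge0}e^{-\sum_ih_i}\le9^k.$$

Average this bound over independent uniform points $z_i\in I_i$. By Jensen's inequality, the contribution $J'$ of the family to $J$ satisfies $\mathbb Ee^{kJ'/6}\le9^k$. Hence $\mathbb P(J'>24)\le e^{-k}$.

Summing over the four families, both (4) and $J\le96$ hold with probability at least $1-5e^{-k}\ge1-e^{-k/8}$. The proposition follows with $c=720+122(10+2c_0)$. ∎
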